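# Counting and Sampling Rashomon Sets of Trees up to Decision Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashomon set solvers store near-optimal decision trees in an AND/OR graph that can be exponentially smaller than the set itself. Many of these trees are the same classifier, and existing methods for removing the duplicates inspect every tree. We show that the distinct classifiers can be counted, sampled and listed directly from the graph. Our main result is a fully polynomial randomized approximation scheme for their number, together with an almost uniform sampler that returns a sparsest tree for each classifier drawn. Both take time nearly quadratic in the graph, up to factors polynomial in the size of one tree and the number of features. They cover graphs that cache subproblems by training samples on binary features, and graphs that cache by region on continuous or dependent features. We also prove three limits. Exact counting is #P-hard. Unconditionally, a graph holding one tree per classifier can need exponentially more space than the redundant graph. Finally, caching by samples on continuous features makes even approximate counting NP-hard for general collections.

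## 1 Introduction

Decision trees are a central model class in the study of Rashomon sets, the sets of all near-optimal models for a dataset. These sets can be far too large to write down: Xin et al. [3] report one with $10^{12}$ trees. Solvers therefore store them as AND/OR graphs that share subproblems [3–6]. Counting trees and drawing uniform trees are then simple dynamic programs.

Many questions about a Rashomon set concern classifiers. We would like to know how many different good classifiers exist, and how important a variable is to a typical one. Trees are a poor proxy here, because differently shaped trees can be *decision equivalent*, meaning that they agree on every possible input. This redundancy distorts variable importance [2]. McTavish, Donnelly, Seltzer and Rudin [1] find that removing it can shrink a Rashomon set by an order of magnitude. Their algorithm visits every tree, however, so it gives up the compactness of the graph.

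Sampling trees and then removing duplicates does not solve the problem. There is a dataset of $n$ points whose Rashomon set contains three classifiers: two have one tree each, and the third has at least $2^{n/4}$ trees (Appendix A.2). A scan takes exponential time, and a uniform sample of trees almost never finds two of the three classifiers.

We work with the equivalence classes inside the graph, without expanding it. Our contributions are the following.

1. We approximately count and almost uniformly sample the distinct classifiers in polynomial time (Theorem 4.4). For $p$ binary features and depth $d$, the total time is $2^{O(d)}p^{d}\,\mathrm{poly}(n,p)$, whereas a scan may face $p^{\Theta(2^d)}$ trees. We also list the $k$ best distinct classifiers in time nearly linear in $k$ (Proposition 4.6).
2. We prove that exact counting is #P-hard, and that removing the duplicates can increase the size of the graph exponentially (Theorem 5.1). No symmetry-breaking rule inside a solver can therefore produce a small duplicate-free graph in general.
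3. We show that the way a solver caches subproblems affects tractability. Caching by training samples permits approximate counting on binary features, but makes it NP-hard on continuous ones (Theorem 5.2).

## 2 Related Work

**Decision Equivalence.** Two trees can be tested for equivalence in polynomial time [7, 8], while finding a smallest equivalent tree is NP-hard [9]. Duplicates have been removed from Rashomon sets through Boolean normal forms [2] and through pairwise tests [10]. The closest work is [1], which maintains a set of distinguishing inputs. It reduces a collection $C$ with $N$ classes, depth $d$, $p$ features and at most $s$ leaves per tree in time $O(|C|(Nd+s^2+p))$. All of these methods take an explicit list of trees. Our running times do not depend on $|C|$.

**Rashomon Sets.** TreeFARMS [3] indexes its graph by pairs of a sample set and an objective value, and samples trees uniformly. Later solvers enumerate trees in order of objective [4], approximate the set [5], and handle continuous features [6]. Our algorithms run after such a solver.

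**Approximate Counting.** Assigning each element of a union to the first set that contains it goes back to Karp, Luby and Madras [11]. For nested unions and products, a quasi-polynomial scheme [12] was followed by polynomial schemes for tree automata [13] and for decomposable (DNNF) circuits [14]. Recent work removes the depth reduction used in [14] and improves its running time [15, 16]. We take from Meel and de Colnet [14] the reuse of thinned samples and the plan of bounding variance by replacing shared parts of derivations.

If each node of a graph always governs the same region of the feature space, the graph is a DNNF circuit with one variable per cell of that space. Their analysis then carries over, although there may be exponentially many cells. Under caching by samples, a node governs different regions along different paths, and their replacement map is no longer injective. Lemma 4.2 overcomes this for binary features, and Theorem 5.2 shows that the obstacle is real for continuous ones.

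**Other Techniques.** Our sampler adapts conditional sequential Monte Carlo [17] and its minorization analysis [18]. The listing procedure adapts $k$-best parsing [19]. The size lower bound ends with a rank argument [20], following the use of rectangles for deterministic circuits in [21].

## 3 Preliminaries

The feature space is $\mathcal X=\{0,1\}^p\times Z$, where $Z\subseteq\mathbb R^{p'}$ is nonempty. We call the first $p$ features *binary* and the others *ordered*. A query is a binary feature $x_j$ or a comparison $\mathbb 1\{z_j\le t\}$. A *region* is a set $Q\times(Z\cap B)$, where $Q$ is a subcube and $B$ is an axis-parallel box.

The set $Z$ describes any known dependencies between features. We assume only a polynomial-time test of whether a box meets $Z$. This allows $Z=\mathbb R^{p'}$, linear constraints, one-hot groups, or an explicit list of points.

Write $|T|$ for the number of leaves of a tree $T$. Two trees are *decision equivalent* if they agree on all of $\mathcal X$, and a *class* is an equivalence class of this relation. Fix a finite list of queries and $n$ labeled samples in $\mathcal X$. The Rashomon set contains the trees of depth at most $d$ whose objective

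$$\mathrm{Obj}(T)=\frac1n\sum_{i=1}^n\mathbb 1\{T(x_i)\ne y_i\}+\lambda|T|$$

is within $\varepsilon$ of the minimum over such trees, where $\lambda>0$. Its *reduced form* [1] has one sparsest tree from each class.

**Definition 3.1 (AND/OR Graph).** An AND/OR graph is a rooted acyclic graph in which each node has a nonempty ordered list of *options*. An option is a leaf label or a split $(q,u_0,u_1)$, consisting of a query and two nodes. A *derivation* at a node chooses an option and, for a split, a derivation at each $u_b$, to be used when $q=b$. Each derivation defines a tree. The graph represents the trees derived at its root.

We assume every node is reachable from the root. Let $M$ be the total number of options and $N$ the number of classes represented. Let $s$ be the largest number of leaves of a represented tree. For a graph, $d$ denotes the largest depth, which we assume is at least 1.

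**Definition 3.2 (Sample-Cached Graph).** A graph is sample-cached if each node $u$ has a nonempty set $D_u$ of training samples, and $D_{u_b}=D_u\cap\{q=b\}$ for every split $(q,u_0,u_1)$ at $u$.

**Definition 3.3 (Keyed Graph).** A graph is keyed if each node $u$ is given a nonempty region $K_u=Q_u\times Z_u$, with $Z_{\rm root}=Z$, such that every split $(q,u_0,u_1)$ at $u$ satisfies, for both values of $b$:

- $K_{u_b}\subseteq K_u\cap\{q=b\}$;
- $Z_{u_b}=Z_u$ if $q$ is binary, and $Z_{u_b}=Z_u\cap\{q=b\}$ otherwise.

Graphs that cache subproblems by region are keyed. So are sample-cached graphs on binary features: take $Q_u$ to be the smallest subcube containing $D_u$. In that case a split may fix many coordinates of the key that it never queried. Appendix A.1 gives the constructions.

**Checks.** A *check* decides whether two trees with at most $s$ leaves agree on a region. It needs one emptiness test for each pair of oppositely labeled leaves. Let $\tau\ge s$ bound its time. When $Z=\mathbb R^{p'}$, the routine in [1] gives $\tau=O(s^2+p+p')$.

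## 4 Methods

We first select one derivation for each classifier (Section 4.1). We then keep a small random subset of these at every node (Section 4.2), and use the subsets to count and sample (Section 4.3). The graph is keyed unless stated otherwise. Proofs are in Appendix B.

### 4.1 Selecting One Derivation per Classifier

Let $F_u$ be the set of functions on $K_u$ computed by trees derived at $u$, and let $N_u=|F_u|$. Let $\pi_u$ overwrite the binary coordinates that $Q_u$ fixes with their values in $Q_u$.

Keys are nonempty and nested, so a tree $T$ derived at $u$ never queries these coordinates. Thus $T=T\circ\pi_u$, and in particular $N_{\rm root}=N$. A split $e=(q,u_0,u_1)$ combines $g_0\in F_{u_0}$ and $g_1\in F_{u_1}$ into

$$e(g_0,g_1)(x)=g_b(\pi_{u_b}(x)),\qquad x\in K_u,\quad b=q(x).$$

The restriction of this function to $K_{u_b}$ is $g_b$. Hence $e$ is injective, and

$$N_u\ge N_{u_0}N_{u_1}.\tag{1}$$

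An *item* is a pair $(u,f)$ with $f\in F_u$. Its *canonical option* is the first option at $u$ that produces $f$. Choosing canonical options recursively gives the *canonical derivation* $\Delta(u,f)$, a binary tree of fewer than $2s$ items. Keys strictly shrink along its paths, and incomparable items have disjoint keys. No node therefore occurs in it twice.

**Lemma 4.1.** *Given a tree derived at $u$ that computes $f$, we can find $\Delta(u,f)$, and a derivation of $f$ with the fewest leaves, using at most two checks per option at or below $u$.*

### 4.2 Thinning the Graph

Let $\kappa$ be the power of two in $[200sd,400sd)$. We give each node a sampling rate $\rho_u$. The rate is *valid* if

$$\min\{1,\kappa/N_u\}\le\rho_u\le1\quad\text{and}\quad\rho_u\le\rho_{u_0}\rho_{u_1}\text{ for every split at }u.$$

It is *calibrated* if, in addition, $\rho_uN_u\le6\kappa$.

Algorithm 1 builds a random set $S_u\subseteq F_u$ at each node. Its argument $W$ is a union of at most two canonical derivations, which are forced to survive. We call one execution a *pass*.

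> **Algorithm 1: Thin$(\rho,W)$.** For each node $u$, children first:
>
> 1. Form one candidate for each leaf option, with survival probability $\rho_u$.
> 2. For each split $e$ and each $(g_0,g_1)\in S_{u_0}\times S_{u_1}$, form the candidate $e(g_0,g_1)$, with survival probability $\rho_u/(\rho_{u_0}\rho_{u_1})$.
> 3. Let candidates survive independently. An item of $W$ built by its canonical option always survives.
> 4. Put a survivor in $S_u$ if the option that built it is its canonical option.

Members of $S_u$ are correlated because they share subtrees. The next lemma shows that few classifiers can share any prescribed subtrees.

**Lemma 4.2 (Replacement).** *Let $A=\{(v_i,g_i)\}_{i=1}^k$ be items with pairwise disjoint keys and $N_{v_i}\ge2sd$. For every node $u$,*

$$\bigl|\{f\in F_u:A\subseteq\Delta(u,f)\}\bigr|\le\frac{2N_u}{\prod_iN_{v_i}}.$$

The difficulty is that the region governed by $v_i$ varies with $f$, and there may be exponentially many possibilities. We show that after the subtrees are replaced at random, the resulting function usually reveals all of these regions.

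**Lemma 4.3.** *Suppose the rates at and below $u$ are valid. If $W=\emptyset$, each $f\in F_u$ belongs to $S_u$ with probability exactly $\rho_u$. For every allowed $W$,*

$$\mathbb E|S_u|\le\tfrac{17}{16}\rho_uN_u.$$

### 4.3 Counting and Sampling Classifiers

The *height* of a node is the largest depth of a tree derived there. We learn the rates in order of height. For an estimate $a$ of $N_u$, define

$$r_u(a)=\min\bigl(\{1,\kappa/a\}\cup\{\rho_{u_0}\rho_{u_1}:(q,u_0,u_1)\text{ is a split at }u\}\bigr).$$

> **Algorithm 2: Calibrate.** For $h=0,\ldots,d$:
>
> 1. At each node $u$ of height $h$, let $a_u$ be the largest product $n_{u_0}n_{u_1}$ over its splits, or 1 if there are none. Set $\rho_u=r_u(a_u)$.
> 2. Run $\Theta(\log(M/\delta))$ fresh passes with $W=\emptyset$ on the nodes of height at most $h$.
> 3. At each node $u$ of height $h$, let $\mu_u$ be the median of $|S_u|/\rho_u$. Let $n_u$ be the largest power of two not exceeding $\max\{1,2\mu_u/3\}$. Reset $\rho_u=r_u(n_u)$.

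To count, we average $|S_{\rm root}|/\rho_{\rm root}$ over further passes. To sample, we repeatedly force the current classifier to survive and move to a random survivor.

> **Algorithm 3: Sample.**
>
> 1. Start from any $f\in F_{\rm root}$.
> 2. Repeat $\lceil\log_{17}(1/\eta)\rceil$ times: run Thin$(\rho,\Delta(\mathrm{root},f))$, and replace $f$ by a uniform member of $S_{\rm root}$.
> 3. Return a derivation of $f$ with the fewest leaves.

**Theorem 4.4.** *Given a keyed graph and $\eta,\delta\in(0,1/2]$:*

*(a) We can compute an estimate lying in $(1\pm\eta)N$ with probability at least $1-\delta$, in time*

$$O\Bigl(sd\,M^2\tau\,\bigl(d\log(M/\delta)+\eta^{-2}\log(1/\delta)\bigr)\Bigr).$$

*(b) Algorithm 2 calibrates all rates with probability at least $1-\delta$, in time $O(sd^2M^2\tau\log(M/\delta))$. Given calibrated rates, Algorithm 3 takes expected time $O(sdM^2\tau\log(1/\eta))$. The class of its output is within total variation distance $\eta$ of uniform, and no represented tree in that class has fewer leaves.*

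By Hoeffding's inequality, $O(\eta^{-2}\log(1/\delta))$ draws estimate the average over classes of any $[0,1]$-valued statistic to within $2\eta$. Examples include the prediction on a new input and any bounded importance score determined by the classifier.

As noted in [1], a Rashomon set contains a sparsest form of each of its members, among trees with the allowed depth and queries. On a complete Rashomon set, Algorithm 3 therefore samples from the reduced form.

**Corollary 4.5.** *Starting from the dataset, we can approximately count and almost uniformly sample the reduced form of its Rashomon set in the following times, omitting factors polynomial in $1/\eta$ and $\log(1/\delta)$:*

*(a) $2^{O(d)}p^d\,\mathrm{poly}(n,p)$ for $p$ binary features;*

*(b) $\mathrm{poly}(n)$, at any depth, for $O(\log n)$ binary features and a fixed number of ordered features with at most $n$ thresholds each.*

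The factor $p^d$ in (a) already appears in the standard dynamic program for a single optimal tree.

### 4.4 Listing the Reduced Form

Give each leaf option a cost. A derivation costs the sum over its leaves, and a class costs the minimum over its derivations. The objective above has this form.

**Proposition 4.6.** *Suppose the graph is keyed, or is sample-cached with $Z=\mathbb R^{p'}$. Its classes can be listed deterministically in nondecreasing cost, each with a cheapest tree. The first $k$ take $O(Mk\log(Mk))$ steps, each using $O(s^2(p+p')\log M)$ emptiness tests and elementary operations.*

## 5 Limits of Exact Compression

A natural alternative to Theorem 4.4 is to remove duplicates inside the graph, and then count and sample exactly. Call an AND/OR graph *duplicate-free* for a Rashomon set if all its trees belong to the set and each class has exactly one derivation. Such a graph need not be keyed, and it may choose any representatives.

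**Theorem 5.1.** *For datasets with $O(\log n)$ binary features, whose Rashomon sets have keyed graphs of size $\mathrm{poly}(n)$:*

*(a) Counting the classes exactly is #P-hard under Turing reductions.*

*(b) There is an explicit family for which every duplicate-free graph has $2^{n^{\Omega(1)}}$ options.*

Part (b) uses no complexity assumption. The last result explains why Definition 3.3 treats ordered features more strictly than binary ones.

**Theorem 5.2.** *Given a sample-cached graph on $\mathbb R^{p'}$, it is NP-hard to approximate its number of classes within a factor of 2.*

The collections in Theorem 5.2 are not claimed to be complete Rashomon sets.

## 6 Conclusion

The distinct classifiers in a keyed Rashomon graph can be counted approximately, sampled almost uniformly, and listed in order without visiting all the redundant trees. This holds even when no small graph contains each classifier exactly once. For continuous features, a solver can support all three operations by recording regions in its cache. Whether sample caching is enough for *complete* Rashomon sets on many continuous features remains open. Our results are theoretical, and we have not evaluated the algorithms experimentally.

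## References

[1] H. McTavish, J. Donnelly, M. Seltzer, C. Rudin. Compressing collections of trees with decision equivalence. NeurIPS 2026. arXiv:2611.36758.

[2] H. McTavish et al. Leveraging predictive equivalence in decision trees. ICML 2025. arXiv:2506.14143.

[3] R. Xin, C. Zhong, Z. Chen, T. Takagi, M. Seltzer, C. Rudin. Exploring the whole Rashomon set of sparse decision trees. NeurIPS 2022.

[4] E. Arslan et al. SORTeD Rashomon sets of sparse decision trees: Anytime enumeration. arXiv:2511.03344.

[5] Z. Heile, H. McTavish, V. Babbar, M. Seltzer, C. Rudin. From Rashomon theory to PRAXIS: Efficient decision tree Rashomon sets. arXiv:2606.00202.

[6] Z. Heile, H. McTavish, M. Seltzer, C. Rudin. ArborEnum: Decision tree Rashomon sets over continuous features. arXiv:2608.04310.

[7] J. R. B. Cockett. Discrete decision theory: Manipulations. *Theoretical Computer Science*, 1987.

[8] H. Zantema. Decision trees: Equivalence and propositional operations. Technical report, Utrecht University, 1998.

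[9] H. Zantema, H. Bodlaender. Finding small equivalent decision trees is hard. *International Journal of Foundations of Computer Science*, 2000.

[10] J. Marques-Silva, A. Ignatiev. Efficient & correct predictive equivalence for decision trees. arXiv:2509.17774.

[11] R. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.

[12] V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*, 1997.

[13] M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. When is approximate counting for conjunctive queries tractable? STOC 2021.

[14] K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. SODA 2026. arXiv:2406.18224.

[15] A simple unbiased estimator for #CFG and #DNNF. arXiv:2612.23540.

[16] Towards a faster FPRAS for #CFG. arXiv:2612.27744.

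[17] C. Andrieu, A. Doucet, R. Holenstein. Particle Markov chain Monte Carlo methods. *Journal of the Royal Statistical Society B*, 2010.

[18] C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.

[19] L. Huang, D. Chiang. Better $k$-best parsing. IWPT 2005.

[20] K. Mehlhorn, E. Schmidt. Las Vegas is better than determinism in VLSI and distributed computing. STOC 1982.

[21] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.

[22] J. S. Provan, M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 1983.

## A Additional Algorithm Details

### A.1 Obtaining a Keyed Graph

**From a dataset.** A split with an unreachable side can be removed without changing the classifier or increasing the objective, so we omit such splits. This loses no class and no sparsest form.

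Create a node $(R,i,a,b)$ for each nonempty region $R$ defined by at most $d$ queries, remaining depth $i$, error count $a$ and leaf count $b$. Its key is $R$. If $b=1$, its options are the labels making $a$ errors in $R$. If $i>0$, its options also include the splits of $R$ into nonempty sides, with children $(R_0,i-1,a_0,b_0)$ and $(R_1,i-1,a_1,b_1)$, where $a_0+a_1=a$ and $b_0+b_1=b$.

Working upward, delete nodes without options and the options that use them. A new root collects the options of all nodes $(\mathcal X,d,a,b)$ whose objective $a/n+\lambda b$ is within $\varepsilon$ of the least one. Finally, delete unreachable nodes.

**From a solver.** Some solvers store one node per subproblem and enforce the budget during extraction. Splitting their nodes by $(a,b)$ as above multiplies the number of options by $O(n^2s^2)$.

A sample-cached graph with ordered features becomes keyed when each node is copied once for every box of ordered features through which it is reached. With at most $n$ thresholds per feature, there are at most $(n+1)^{2p'}$ copies. No copying is needed if threshold columns are treated as independent binary features, which gives the notion of equivalence in [2].

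### A.2 The Example from the Introduction

Label all $n=2^p$ points of the cube by parity, where $p\ge2$. Set $d=p$, $\varepsilon=0$ and $\lambda=1/(2(n-1))$. Every leaf with more than one point misclassifies half of them. A tree with $k$ single-point leaves therefore exceeds the objective of a constant by

$$\lambda(|T|-1)-k/(2n).$$

This is zero for a single leaf and when $k=n$. Otherwise $|T|\ge\max\{2,k+1\}$, and it is positive. The Rashomon set thus consists of the two constants and the $\prod_{i=1}^p i^{2^{p-i}}\ge2^{n/4}$ complete trees for parity.

## B Theorem Proofs

### Proof of Lemma 4.1

Let $T$ be the given tree. For every node $v$ at or below $u$, children first, we decide which options produce $f|_{K_v}$.

A leaf option does so exactly when $T$ equals its label on $K_v$. A split $(q,v_0,v_1)$ does so exactly when, for both values of $b$,

$$f|_{K_{v_b}}\in F_{v_b}\qquad\text{and}\qquad T=T\circ\pi_{v_b}\text{ on }K_v\cap\{q=b\}.$$

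The first condition has already been decided. The second is one check, since fixing coordinates in $T$ gives a tree with at most $s$ leaves.

Following the first successful option at each node gives $\Delta(u,f)$. Minimizing the sum of the children's leaf counts over successful options, with a leaf option counting as 1, gives a smallest derivation. ∎

### Proof of Lemma 4.2

Let $E$ be the set being counted. We may assume it is nonempty, so $k\le s$.

Fix $f\in E$ and its canonical tree. The items of $A$ occupy incomparable positions in it. Let $R_i\subseteq K_u$ be the set of points routed to the position of $v_i$. These sets are disjoint, and $K_{v_i}\subseteq R_i$.

Let $P_i$ be the set of binary coordinates that are free in $Q_u$ and fixed in $Q_{v_i}$. Let $J_i\subseteq P_i$ contain those queried on the path to $v_i$, so $|J_i|\le d$. By Definition 3.3,

$$R_i=\{x\in Q_u:x\text{ agrees with }Q_{v_i}\text{ on }J_i\}\times Z_{v_i}.\tag{2}$$

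Only $J_i$ depends on $f$ in this expression.

For $h=(h_1,\ldots,h_k)\in\prod_iF_{v_i}$, replace the subtree at each $v_i$ by a derivation of $h_i$. The resulting function $f^h$ belongs to $F_u$. It equals $h_i\circ\pi_{v_i}$ on $R_i$, and equals $f$ outside $\bigcup_iR_i$.

Write $x^{\oplus j}$ for $x$ with binary coordinate $j$ flipped. For any function $\phi$ on $K_u$, define

$$V_i(\phi)=\{j\in P_i:\phi(x^{\oplus j})\ne\phi(x)\text{ for some }x\in K_{v_i}\}.$$

Choose $h$ uniformly at random. There are two cases.

- Suppose $j\in P_i\setminus J_i$. For $x\in K_{v_i}$, the point $x^{\oplus j}$ lies in $R_i$ and $\pi_{v_i}(x^{\oplus j})=x$. Hence $j\notin V_i(f^h)$.
- Suppose $j\in J_i$. For $x\in K_{v_i}$, the point $x^{\oplus j}$ lies outside $R_i$. The function $x\mapsto f^h(x^{\oplus j})$ on $K_{v_i}$ is therefore determined by $f$ and the components of $h$ other than $h_i$. We have $j\notin V_i(f^h)$ only if $h_i$ equals this function, which has probability at most $1/N_{v_i}\le1/(2sd)$.

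The second case covers at most $sd$ pairs $(i,j)$. So at least half of all tuples $h$ satisfy $V_i(f^h)=J_i$ for every $i$. Call these pairs $(f,h)$ *visible*.

A visible pair can be recovered from the function $\phi=f^h$. First, $h_i=\phi|_{K_{v_i}}$. Next, $J_i=V_i(\phi)$ determines $R_i$ through (2). Finally, $f$ equals $g_i\circ\pi_{v_i}$ on each $R_i$, and equals $\phi$ elsewhere. Visible pairs thus inject into $F_u$, which gives $\frac12|E|\prod_iN_{v_i}\le N_u$. ∎

### Proof of Lemma 4.3

Each item has exactly one canonical option and, for a split, exactly one pair of child functions. We may therefore attach one independent coin to each item, with the survival probability of that candidate. By induction, $f\in S_u$ exactly when all coins in $\Delta(u,f)$ succeed. Their probabilities telescope to $\rho_u$, proving the first claim.

Forcing $W$ amounts to conditioning on the success of its coins. If $(v,g)\in W$, then $\Delta(v,g)\subseteq W$. So $\Delta(u,f)\cap W$ is the disjoint union of the canonical derivations of its topmost items, and these items have disjoint keys. Let $A(f)$ contain the topmost items $(v,g)$ with $\rho_v<1$. Then

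$$\Pr[f\in S_u]=\frac{\rho_u}{\prod_{(v,g)\in A(f)}\rho_v}.$$

For each of these items, validity gives $N_v\ge\rho_vN_v\ge\kappa$.

The functions with $A(f)=\emptyset$ contribute at most $\rho_uN_u$ to $\mathbb E|S_u|$. By Lemma 4.2, those with $A(f)=A\ne\emptyset$ contribute at most

$$\frac{2\rho_uN_u}{\prod_{(v,g)\in A}\rho_vN_v}\le2\rho_uN_u\kappa^{-|A|}.$$

Summing over $A\subseteq W$, and using $|W|\le4s$, gives

$$\mathbb E|S_u|\le\rho_uN_u\Bigl(1+2\bigl((1+1/\kappa)^{4s}-1\bigr)\Bigr)\le\rho_uN_u(2e^{1/50}-1)\le\tfrac{17}{16}\rho_uN_u.\qquad∎$$

### Proof of Theorem 4.4

**Variance.** Take valid rates and $W=\emptyset$. Conditioning on $f\in S_u$ is the same as forcing $\Delta(u,f)$. Lemma 4.3 therefore gives

$$\mathbb E|S_u|^2=\sum_{f\in F_u}\rho_u\,\mathbb E\bigl[|S_u|\bigm|f\in S_u\bigr]\le\tfrac{17}{16}(\rho_uN_u)^2.$$

Thus $|S_u|/\rho_u$ has mean $N_u$ and variance at most $N_u^2/16$.

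**Cost of a pass.** Consider a pass up to height $h$. Suppose the rates are valid up to height $h$ and calibrated below it, and every split involved satisfies

$$\rho_uN_{u_0}N_{u_1}\le36\kappa.\tag{3}$$

By (1), this holds automatically at calibrated nodes.

The two children of a split have disjoint keys, so they have no common descendant and their sets are independent. By Lemma 4.3, the split has $O(\kappa^2)$ candidates in expectation. Its expected number of survivors is at most $2+(17/16)^2\rho_uN_{u_0}N_{u_1}=O(\kappa)$.

Each survivor is tested using Lemma 4.1. Let $L\le M^2$ count the pairs of options $(e,e')$ in which $e'$ lies at or below the node of $e$. Since $d\le M$ and $s\le\tau$, a pass has expected time

$$O(\kappa^2M+\kappa L\tau)=O(sdM^2\tau).\tag{4}$$

All rates are powers of two. We store their exponents, and each coin takes a constant expected number of random bits.

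**Calibration.** If the children's rates are valid, then $r_u(a)$ is valid whenever $1\le a\le N_u$. Indeed, by (1),

$$\rho_{u_0}\rho_{u_1}\ge\min\Bigl\{1,\frac{\kappa}{N_{u_0}}\Bigr\}\min\Bigl\{1,\frac{\kappa}{N_{u_1}}\Bigr\}\ge\min\Bigl\{1,\frac{\kappa}{N_u}\Bigr\}.$$

Assume inductively that every node $v$ below height $h$ is calibrated and has $N_v/6\le n_v\le N_v$. At a node $u$ of height $h$, we then have $a_u\le N_u$, and $a_u\ge N_{u_0}N_{u_1}/36$ for every split. The provisional rate is thus valid and satisfies (3).

Stop any pass that exceeds 20 times the bound (4), and record zero for it. By the inequalities of Markov and Chebyshev, a pass reports a value in $[N_u/2,3N_u/2]$ with probability at least $1-1/20-1/4=0.7$. The passes use fresh randomness, so their median lies in this interval except with probability $\delta/M$. In that event $N_u/6\le n_u\le N_u$, and the final rate is calibrated. A union bound over the at most $M$ nodes proves the calibration claim.

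**Counting.** Calibrate with failure probability $\delta/2$. Average $|S_{\rm root}|/\rho_{\rm root}$ over a batch of $\lceil\eta^{-2}\rceil$ passes, stopping the batch at 20 times its expected time bound. A batch fails to report a value in $(1\pm\eta)N$ with probability at most $1/16+1/20$. The median of $O(\log(1/\delta))$ batches proves (a).

**Sampling.** Write $S$ and $\rho$ for the root's set and rate, and take probabilities over an unforced pass. One step of Algorithm 3 moves from $f$ to $f'$ with probability

$$P(f,f')=\frac1\rho\,\mathbb E\left[\frac{\mathbb 1\{f,f'\in S\}}{|S|}\right],$$

where the fraction is zero if $S$ is empty. This expression is symmetric, so $P$ is doubly stochastic.

Forcing coins can only help $f'$ survive, so $\Pr[f'\in S\mid f\in S]\ge\rho$. Jensen's inequality and Lemma 4.3, with both derivations forced, now give

$$P(f,f')=\Pr[f'\in S\mid f\in S]\;\mathbb E\bigl[|S|^{-1}\bigm|f,f'\in S\bigr]\ge\frac{\rho}{\frac{17}{16}\rho N}=\frac{16}{17N}.$$

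Hence $P=\frac{16}{17}U+\frac1{17}P'$, where every entry of $U$ is $1/N$ and $P'$ is doubly stochastic. It follows that

$$P^t=(1-17^{-t})U+17^{-t}(P')^t.$$

After $t$ steps, the distance from uniform is at most $17^{-t}$. Equation (4) and Lemma 4.1 complete (b). ∎

### Proof of Corollary 4.5

Use the graph of Appendix A.1. In (a), there are at most $(2p+1)^d$ regions, each carrying $\mathrm{poly}(n,p,2^d)$ options. Each is contained in at most $2^d$ subcubes. Thus $M$ and $L$ are both at most $2^{O(d)}p^d\,\mathrm{poly}(n,p)$, and we apply the left side of (4).

In (b), there are at most $3^p(n+1)^{2p'}$ regions. This also bounds the size and depth of a tree with no unreachable leaves. Hence $M$, $s$ and $d$ are polynomial in $n$. ∎

### Proof of Proposition 4.6

Call two trees derived at $u$ *locally equivalent* if they agree on $K_u$ in the keyed case, or on $\mathcal X$ in the sample-cached case. Two trees built by the same split are locally equivalent exactly when their corresponding children are. For keyed graphs, this is the injectivity in Section 4.1.

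For sample-cached graphs, equivalent children clearly give equivalent parents. Conversely, let $B_v$ be the bounding box of $D_v$. Every query at or below $v$ is nonconstant on $B_v$, so clamping a point to $B_v$ changes none of their answers. Trees at $v$ that agree on $B_v$ therefore agree everywhere. Since $B_{u_b}\subseteq\{q=b\}$, equivalent parents have equivalent children.

Next we order functions. The queries in the graph divide the space into grid cells, which we order lexicographically. We compare two trees by their values on the first nonempty cell of the relevant domain where they differ. For each pair of oppositely labeled leaves, binary search on successive coordinates finds their first common cell. A comparison takes $O(s^2(p+p')\log M)$ emptiness tests.

Working upward, we keep the $k$ cheapest local classes at each node, or all of them if there are fewer. Each leaf option supplies one candidate. Each split supplies the $k$ cheapest pairs from its children's lists, found with a heap. We sort the candidates by function, retain the cheapest from each class, and keep the $k$ cheapest of these. This takes $O(Mk\log(Mk))$ steps overall.

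For correctness, assume the children's lists are correct and fix a cost $c$. Each split supplies either all its pairs of cost at most $c$, or $k$ such pairs. Indeed, if one such pair uses a class missing from a child's list, then the $k$ members of that list, paired with the other child's cheapest class, also cost at most $c$.

Distinct pairs from one split are inequivalent. So, for every $c$, the candidates of cost at most $c$ cover either all classes of cost at most $c$ or at least $k$ of them. Consequently each retained class has its true cost, and no omitted class is cheaper than a retained one.

Finally, run the procedure with $k=1,2,4,\ldots$, and output the new classes of each round in order of cost. ∎

### Proof of Theorem 5.1

Counting the vertex covers of a bipartite graph is #P-complete [22]. Let $H$ be such a graph with at least one edge. Adding isolated vertices multiplies the count by a known power of two, so we may identify each side with $\{0,1\}^\ell$, where $\ell\ge1$. Put $m=2^\ell$.

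**Subcubes.** Define a family $\mathcal C$ of subcubes of $\{0,1\}^{2\ell}$. It has a row $\{a\}\times\{0,1\}^\ell$ for each left vertex, a column $\{0,1\}^\ell\times\{b\}$ for each right vertex, and a singleton for each non-edge.

For a vertex set $U$, call the singletons and the subcubes of vertices in $U$ *active*. Some point lies outside every active subcube exactly when $U$ is not a vertex cover.

Let $J_C=\{(k,c):C\text{ fixes coordinate }k\text{ to }c\}$. For a point $\xi$, let $I_\xi=\{(k,\xi_k):k\le2\ell\}$. Then $\xi\in C$ exactly when $J_C\subseteq I_\xi$.

**Features.** Let $r\ge8$ be the least even integer with $\binom r{r/2}\ge m^2+2m+r$. The features are:

- *controls* $w_{k,c}$, for $k\le2\ell$ and $c\in\{0,1\}$;
- a *side* bit $\sigma$;
- two blocks $v^0,v^1\in\{0,1\}^r$.

Thus $p=4\ell+1+2r=O(\log m)$. Call $\alpha=v^\sigma$ the *address* of a point and $y=v^{1-\sigma}$ its *payload*. Choose distinct addresses of weight $r/2$, denoted $\alpha_1,\ldots,\alpha_r$ and $\alpha_C$ for $C\in\mathcal C$. Set $\sigma_C=1$ for columns and $\sigma_C=0$ otherwise.

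Let $\psi(y)$ equal $y_3$ if $y_2=1$, and $1-y_1$ if $y_2=0$. As a function of three bits, $\psi$ has depth two and four satisfying assignments, one of which is $000$.

Write $e_j$ for a unit vector. Define $f_U$ to be 1 exactly on the following sets.

1. **Pair lock $k$:** $w=e_{k,0}+e_{k,1}$ and $v^0=v^1=0$, with $\sigma$ arbitrary.
2. **Payload lock $(b,t)$**, for $b\in\{0,1\}$ and $t\le r$: $w=0$, $\sigma=b$, $\alpha=\alpha_t$ and $y\in\{0,e_t\}$.
3. **Gadget $C$:** $\sigma=\sigma_C$, $\alpha=\alpha_C$, $y_4=\cdots=y_r=0$, and one of:
   - $w=e_j$ for some $j\in J_C$, and $\psi(y)=1$;
   - $w=0$, $y_1=y_2=y_3$, and $C$ is active.

Only two points in each vertex's gadget depend on $U$. Call them *free*. The dataset consists of all other points, with their labels, so $n=2^p-4m$ and $p=O(\log n)$.

No point of one lock or gadget is adjacent to a point of another, whatever values the free points receive. To see this, take a point of type 2 or 3. Flipping a control or payload bit preserves $(\sigma,\alpha)$, which identifies its lock or gadget. Flipping an address bit gives an address of weight $r/2\pm1$. Flipping $\sigma$ gives a payload of weight at least 4. Neither occurs at a positive point. Distinct pair locks differ in four controls.

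**Claim 1.** *Let $T$ have depth at most $p-1$ and no training errors. Then $T$ computes $f_U$ for some $U$ that is not a vertex cover. Moreover, on the path that answers 0 to every control, the first other query is $\sigma$.*

Every nonempty leaf region is a subcube of dimension at least one, so it is connected and has even size. The positive points of gadget $C$ are a union of leaf regions, and exactly $4|J_C|$ of them have $w\ne0$. The two free points of a gadget therefore receive the same label. Hence $T=f_U$ for some $U$. Likewise, the two points of each lock must reach the same leaf.

Follow the 0 branch from the root for as long as the query is a control, and let $I$ index the controls queried. The region reached contains all payload locks. The function is nonconstant there, so we have not reached a leaf. Querying a coordinate of $v^0$ or $v^1$ would separate a payload lock, so the next query is $\sigma$.

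This query would separate any pair lock in the region. Thus $I$ contains $(k,0)$ or $(k,1)$ for every $k$, and $I\supseteq I_\xi$ for some $\xi$.

Let $C$ be active, and consider the point of its gadget with $w=0$ and $y=0$. Its only positive neighbors are obtained by flipping a control in $J_C$. Its leaf contains one of them, and its path queries all of $I$. Hence $J_C\not\subseteq I$, so $\xi\notin C$. This holds for every active $C$, proving the claim.

**Claim 2.** *If $U$ is not a vertex cover, then $f_U$ has a tree of depth at most $p-1$.*

We describe a strategy that always leaves some feature unread. First suppose all controls have been read and $w\ne0$. The following *finishing procedure* applies.

- If $w$ has weight one, read $\sigma$ and the address. The remaining function is zero or $\psi(y)\mathbb 1\{y_4=\cdots=y_r=0\}$, so one of $y_1,y_2,y_3$ can be skipped.
- If $w=e_{k,0}+e_{k,1}$, skip $\sigma$.
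- Otherwise output zero.

Choose $\xi$ outside every active subcube, and read the controls in $I_\xi$. If any equals 1, read the other controls and finish as above. Otherwise no pair lock remains possible, and we read $\sigma$ and the address.

At address $\alpha_t$, skip $y_t$. If the side and address belong to no payload lock or gadget, output zero. In an inactive gadget, read all controls, output zero if $w=0$, and otherwise use the finishing procedure.

In an active gadget $C$, choose $j\in J_C\setminus I_\xi$ and read every control except $w_j$. If any equals 1, read $w_j$ and use the finishing procedure. Otherwise read $y_4,\ldots,y_r$, and output zero if any equals 1.

The function that remains equals $\psi(y)$ when $w_j=1$, and $\mathbb 1\{y_1=y_2=y_3\}$ when $w_j=0$. It can be written as

$$\begin{cases}y_2y_3&\text{if }y_1=1,\\1-y_2&\text{if }y_1=0,\ y_3=0,\\w_j&\text{if }y_1=0,\ y_3=1.\end{cases}$$

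This reads at most three of the four remaining features, proving the claim.

**Part (a).** Set $d=p-1$, $\lambda=1/(2^{p+1}n)$ and $\varepsilon=1/(2n)$. Trees without errors exist by Claim 2, and have objective at most $1/(4n)$. Any tree with an error has objective above $1/n$. The Rashomon set is therefore exactly the set of error-free trees of depth at most $p-1$.

By the two claims, its number of classes is $2^{2m}$ minus the number of vertex covers of $H$. The dataset, and the keyed graph of Appendix A.1, are built in time polynomial in $m$.

**Part (b).** Let $H$ be a perfect matching, and take any duplicate-free graph for the resulting Rashomon set. Write a vertex set as $(A,B)$, where $A,B\subseteq[m]$ give its left and right vertices. The classes correspond to the pairs with $A\cup B\ne[m]$.

Assign each derivation to the option that queries $\sigma$ on the path in Claim 1. All free points have $w=0$ and reach this query. The subtree for $\sigma=0$ alone determines $A$, and the subtree for $\sigma=1$ alone determines $B$.

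Substituting any derivations of the option's two children gives another derivation assigned to the same option. The pairs $(A,B)$ assigned to one option therefore form a product set. Each class has exactly one derivation, so these product sets partition the pairs with $A\cup B\ne[m]$.

The matrix $\mathbb 1\{A\cup B\ne[m]\}$ is thus a sum of matrices of rank at most one, with one term per option. The matrix $\mathbb 1\{A\cup B=[m]\}$ is the $m$-th Kronecker power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, and has rank $2^m$. The two add up to the all-ones matrix, so the first has rank at least $2^m-1$. The graph has at least $2^m-1=2^{n^{\Omega(1)}}$ options. ∎

### Proof of Theorem 5.2

Take a CNF formula with $a$ variables. Repeat each clause $a+3$ times, giving $c$ clauses in total. Use ordered features $z_0,z_1,\ldots,z_c$. The samples are $(i,0)$ and $(i,e_j)$ for $i\le a$ and $j\le c$, together with the outliers $(1,3e_j)$.

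The graph begins with a chain of $c$ nodes. Node $j$ has two options, which test $z_j\le t_j$ for $t_j\in\{3/2,5/2\}$. Both send only outlier $j$ to a leaf labeled 0, and send the remaining samples to the same next node. Fixed splits on $z_0$ then form $a$ slabs, one for each $i$.

The node for slab $i$ has one option for each literal of variable $i$. That option starts a chain testing $z_j\le1/2$ for every clause $j$ that does not contain the literal. Each test sends only $(i,e_j)$ to a leaf labeled 0. The chain, which may be empty, ends in a leaf labeled 1 that contains $(i,0)$. This graph is sample-cached and has polynomial size.

A derivation chooses a truth assignment and a threshold vector $t$. On slab $i$, its tree predicts 1 exactly when $z_j\le t_j$ for every clause containing the chosen literal, and $z_j\le1/2$ for every other clause.

For a fixed assignment, two threshold vectors therefore give the same function exactly when they agree on all satisfied clauses. An assignment satisfying $k$ clauses yields exactly $2^k$ classes.

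If the formula is satisfiable, then $N\ge2^c$. Otherwise every assignment violates at least $a+3$ clauses, so $N\le2^a2^{c-a-3}=2^{c-3}$. An approximation within a factor of 2 distinguishes the two cases. ∎
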